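# Adaptive Estimation in Partial Linear Models with Three or More Replicates per Treatment

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A completely randomized experiment is considered in which each of $p$ treatments is applied to $r$ plots of a lattice, with $r$ fixed and $p\to\infty$. The yields follow a partial linear model with an unknown continuous trend. The errors form an arbitrary strictly stationary field with a finite moment of some order above two. For $r\ge3$, a single estimator is constructed whose maximum mean-squared error for treatment differences is asymptotically no larger than the minimax risk of an oracle who knows the trend and the whole error law, and whose observations carry an arbitrarily small amount of extra white noise. The extra noise can be dropped for independent errors, for log-concave errors with two-sided curvature bounds, and on average over the variance of a Gaussian nugget. For $r=2$ no such estimator exists. The main tool shows that a working model which predicts the field well also estimates the treatment effects well. No rate of convergence or efficient algorithm is claimed.

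*Keywords*: ADAPTIVE ESTIMATION; FIELD TRIALS; INCIDENTAL PARAMETERS; PARTIAL LINEAR MODELS; RANDOMIZATION

## 1. INTRODUCTION

A basic question about a semiparametric model is how much is lost through ignorance of its nonparametric part. We study this question for the model

$$y_i=\beta_{j(i)}+u_i,\qquad u_i=f(t_i)+\varepsilon_i\qquad(1\le i\le n),\tag{1.1}$$

where plot $i$ lies at $t_i$ and receives treatment $j(i)\in\{1,\dots,p\}$. Each treatment is given to $r$ plots, so $n=rp$. Both the trend $f$ and the joint law of the errors are unknown. The vector $u$ will be called the field.

Adjusting yields by smoothing over neighbouring plots has a long history (Bartlett, 1978; Wilkinson *et al.*, 1983; Green *et al.*, 1985). Rice (1986) found that a spline tuned for $f$ can leave a serious bias in the estimate of $\beta$. Speckman (1988) showed that, for fixed $p$, regression on partial residuals removes this difficulty at no asymptotic cost in variance. He also pointed out that non-linear smoothers could be used. His first example was a field trial in which cross-validation chose a bandwidth of about two plots. A smoother of that width is exploiting local dependence as well as removing a trend, which raises the question of how much can be extracted from the neighbours by any method.

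When $p$ is fixed this question belongs to the theory of adaptive estimation. Bickel (1982) and Cuzick (1992) treated independent errors with unknown density, and Kreiss (1987) and Robinson (2005) treated linear time series. Young and Shah (2024) optimized over working covariances in partial linear models for grouped data. These results rest on root-$n$ consistency and a normal approximation.

Variety trials, however, commonly have hundreds of treatments with only a few plots each. Then no treatment difference can in general be estimated consistently, and the field is masked by $n/r$ unknown constants. For $p$ proportional to $n$ and a Gaussian design, Bean *et al.* (2013) found the best convex $M$-estimator for independent errors of known log-concave law, and Bellec (2020) gave risk estimates for choosing among $M$-estimators. The work closest to ours concerns replicated measurements with independent errors. Kotlarski (1967) showed that the differences between three independent variables determine their laws up to location, provided that the characteristic functions do not vanish. Hall and Yao (2003) estimated error laws under low replication, and Ignatiadis *et al.* (2023) gave an empirical Bayes method which competes with the Bayes rule based on $r-1$ replicates. We know of no published result which attains the known-law minimax risk with bounded replication and general dependence.

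Our main result is of this kind. Let $P$ be the law of the field and $V(P)$ the minimax risk when $P$ is known. Let $P_s$ be the law obtained by adding Gaussian white noise of variance $s$. For a completely randomized experiment with $r\ge3$ we construct one estimator whose maximum risk $R$ satisfies

$$\limsup_{p\to\infty}\,\{R(\hat\beta,P)-V(P_s)\}\le0\quad\text{for every }s>0.\tag{1.2}$$

This holds for every continuous trend and every stationary error field with more than two moments. No mixing, ergodicity, symmetry or density is assumed. For $r=2$ the statement is false for every estimator, even with independent errors.

Several ideas in the proofs are borrowed. The use of the chain rule to turn a bound on relative entropy into accurate prediction follows Barron (1987). Comparing posterior distributions through pairs of independent draws is standard in the study of spin glasses (Coja-Oghlan *et al.*, 2018; Barbier and Panchenko, 2022). Competing with permutation-invariant rules comes from compound decision theory (Robbins, 1951; Greenshtein and Ritov, 2009), and the passage from individual sequences to stationary ones parallels Weissman *et al.* (2005). The new step is lemma 1. It applies an identity of Kotlarski's type to the difference of two posterior draws, with the randomization supplying the independence that the errors lack.

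Section 2 describes the oracle, and Section 3 defines an estimator based on an arbitrary working model. Section 4 shows that good prediction by the working model suffices for good estimation of $\beta$. Section 5 gives a universal choice of model, the result (1.2), conditions under which $s$ may be set to zero, and the counter-example for $r=2$. Section 6 contains examples, and the proofs are in Appendix A.

## 2. ESTIMATION WHEN THE LAW OF THE FIELD IS KNOWN

Put the plots in uniformly random order, independently of $u$, and give treatment $j$ to the $j$th run $G_j$ of $r$ plots in that order. Write $G=(G_1,\dots,G_p)$. We use the customary criterion for variety trials,

$$R(\hat\beta,P)=\sup_{\beta\in\mathbb R^p}\ \frac1{p(p-1)}\sum_{j\ne j'}E\{(\hat\beta_j-\hat\beta_{j'})-(\beta_j-\beta_{j'})\}^2,$$

where the expectation is over both $G$ and $u\sim P$.

For $z\in\mathbb R^n$, let $\bar z_j$ be the mean of $z$ over $G_j$, and let $D_jz\in\mathbb R^{r-1}$ be a fixed complete set of orthonormal contrasts applied to the entries of $z$ on $G_j$. Put

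$$Dz=(D_1z,\dots,D_pz),\qquad\theta_{jj'}(z)=\bar z_j-\bar z_{j'},\qquad\theta=\theta_{12}.$$

The within-treatment contrasts $Dy=Du$ are observed and do not involve $\beta$. The between-treatment contrast $\theta(u)$ is the error of the unadjusted estimate of $\beta_1-\beta_2$.

If $P$ is known and has finite second moments, the Pitman estimator

$$\hat\beta_j=\bar y_j-E_P(\bar u_j\mid G,Du)\tag{2.1}$$

has risk $V(P)=E\operatorname{var}\{\theta(u)\mid G,Du\}$. It is minimax, that is,

$$R(\tilde\beta,P)\ge V(P)\quad\text{for every estimator }\tilde\beta.\tag{2.2}$$

This is classical (Girshick and Savage, 1951). Briefly, take $\beta$ uniform on a growing cube. The vector $(\bar y_j)$ then becomes independent of $(G,u)$ in total variation. This gives the corresponding bound for each truncated squared error, and the truncation is removed by monotone convergence.

For a centred Gaussian field with precision matrix $\mathbf W$, equation (2.1) is generalized least squares. If $\mathbf K$ is a symmetric smoother matrix, the formal choice $\mathbf W=\mathbf I-\mathbf K$ gives the estimator of Green *et al.* (1985), and $\mathbf W=(\mathbf I-\mathbf K)'(\mathbf I-\mathbf K)$ gives that of Speckman (1988). For other laws, equation (2.1) is a non-linear smoother which may depend on every plot.

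Throughout, $Z$ is an independent standard normal vector and $P_s$ is the law of $u+s^{1/2}Z$. We also need the risk of an oracle who has lost $m-2$ of the other treatments,

$$V(P;m)=E\operatorname{var}\{\theta(u)\mid G,D_1u,D_2u,(D_ju)_{j>m}\}\qquad(2\le m\le p).$$

By symmetry it does not matter which labels are lost, and $V(P;2)=V(P)$. The quantity $V(P_s;m)$ is non-decreasing in $m$. It is also non-decreasing in $s$, as is seen by conditioning on the additional noise.

## 3. ESTIMATION UNDER A WORKING MODEL

Let $Q$ be any law on $\mathbb R^n$, regarded as a working model for the field. We use a stabilized form of equation (2.1), with positive constants $s,M,\tau$ and $\delta\le1$. Write $[x]_M$ for $x$ truncated to $[-M,M]$. For each pair $j\ne j'$ proceed as follows.

(i) Add noise to the data, forming $y^*=y+s^{1/2}Z$.

(ii) Draw $m$ uniformly from $\{2,\dots,\lceil\delta p\rceil\}$, and withhold $m-2$ treatments chosen at random from those other than $j$ and $j'$.

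(iii) With $z\sim Q_s$, compute

$$T_{jj'}=\Big[E_{Q_s}\big\{\tau^{-1}\sin(\tau\theta_{jj'}(z))\ \big|\ G,\ D_hz=D_hy^*\text{ for all }h\text{ not withheld}\big\}\Big]_M.\tag{3.1}$$

(iv) Average $T_{jj'}$ over the randomness in steps (i) and (ii), and subtract the result from $\bar y_j-\bar y_{j'}$. Call the difference $b_{jj'}$.

The array $(b_{jj'})$, with zero diagonal, is antisymmetric. Define $\hat\beta_Q$ by $\hat\beta_{Q,j}=p^{-1}\sum_{j'}b_{jj'}$. Its differences form the orthogonal projection of $(b_{jj'})$ on to the arrays of differences, and their errors do not depend on $\beta$. Projection, Jensen's inequality and symmetry in the labels therefore give

$$R(\hat\beta_Q,P)\le E\{\theta(u+s^{1/2}Z)-T_{12}\}^2.\tag{3.2}$$

## 4. ASYMPTOTIC BEHAVIOUR

The conditions used in the theorems are collected here.

*Assumptions.*

(a) The design is that of Section 2, $r\ge3$ is fixed, and $p\to\infty$.

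(b) The plots form a rectangle $\prod_{h=1}^d\{1,\dots,N_h\}$, with $d$ fixed and $\min_hN_h\to\infty$. Plot $i=(i_1,\dots,i_d)$ has $t_i=(i_1/N_1,\dots,i_d/N_d)$.

(c) The function $f$ is continuous on $[0,1]^d$. The errors are the restriction to the rectangle of a strictly stationary field on $\mathbb Z^d$, with $E|\varepsilon_0|^q<\infty$ for some $q>2$.

For $A\ge1$, let $\mathcal P(A)$ be the class of all laws on $\mathbb R^n$ with

$$\Big(n^{-1}\sum_iE|u_i|^q\Big)^{1/q}\le A,\qquad q=2+1/A.$$

These classes increase with $A$ and include point masses. Under assumption (c), the law of the field belongs to one fixed $\mathcal P(A)$ for all $n$. Relative entropy is denoted by $\mathrm{KL}$.

**Theorem 1.** Suppose that assumption (a) holds. For every $A\ge1$, $s>0$ and $\eta>0$ there are positive constants $\delta,M,\tau,\gamma,n_0$, depending only on $(r,A,s,\eta)$, with the following property. If $n\ge n_0$, $P\in\mathcal P(A)$ and

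$$\mathrm{KL}(P_s\,\|\,Q_s)\le\gamma n,\tag{4.1}$$

then

$$R(\hat\beta_Q,P)\le V(P_{3s})+\eta.$$

*Remarks.* No structure is imposed on $P$ or $Q$. Condition (4.1) asks only that the excess logarithmic prediction loss per plot be small, and it allows $P_s$ and $Q_s$ to be almost mutually singular. Thus a model chosen for prediction serves for $\beta$ as well, with no rate condition.

The difficulty is that condition (4.1) directly controls only predictions of what is observed, namely contrasts within a treatment. The estimator must predict a contrast between treatments, and none of these is ever observed. The link is an identity for products of characteristic functions at three frequencies summing to zero. This is where $r\ge3$ enters. No condition on the zeros of a characteristic function is needed.

Theorem 1 already gives adaptation over any family which is not too large.

**Corollary 1.** Suppose that assumption (a) holds and $\mathcal F_n\subset\mathcal P(A)$. Suppose that for each $\zeta>0$ there is a set of $e^{o(n)}$ laws such that every $P\in\mathcal F_n$ can be coupled to one of them with $E\|u-u'\|^2\le\zeta n$. Then there is an estimator $\tilde\beta$ such that, for every $s>0$,

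$$\limsup_{n}\ \sup_{P\in\mathcal F_n}\{R(\tilde\beta,P)-V(P_s)\}\le0.$$

This covers model (1.1) with covariates $t_i$ in any space when the errors are independent and identically distributed, with an unknown law satisfying a fixed moment bound of order above two. The function $f$ may range over any uniformly bounded class whose empirical $L_2$ entropy is $o(n)$ at each fixed radius. The class of all stationary fields needs a further argument.

## 5. AUTOMATIC CHOICE OF THE WORKING MODEL

Under assumption (b), a *tile of order $k$* is a cube $2^kj+\{1,\dots,2^k\}^d$, $j\in\mathbb Z^d$, contained in the rectangle. For fixed $k$ the tiles cover all but $o(n)$ plots. Let $\Gamma_k$ be the group which permutes these tiles by translation and fixes the remaining plots. Then $\Gamma_{k+1}\subset\Gamma_k$.

Call an estimator *$k$-invariant* if its value is unchanged when the tiles are permuted, each carrying its yields and treatment labels with it. Let $P^{(k)}$ be the law of $u\sim P$ after a uniformly random element of $\Gamma_k$ has been applied. The law of the design is invariant under all permutations of the plots. Hence

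$$R(\tilde\beta,P)=R(\tilde\beta,P^{(k')})\quad\text{if }\tilde\beta\text{ is }k\text{-invariant and }k'\ge k.\tag{5.1}$$

If $Q$ is invariant under $\Gamma_k$, then $\hat\beta_Q$ is $k$-invariant.

The working model $Q^{n,k}$ is defined as follows. Let $L=\lceil\log n\rceil$. Consider the vectors which vanish off the tiles and take values in $\{h/L:h\in\mathbb Z,\ |h|\le L^2\}$ on them. Choose one of their $\Gamma_k$-orbits uniformly, and then choose a member of that orbit uniformly. Equivalently, the patterns on the tiles are independent draws from an unknown distribution which has a uniform Dirichlet prior. It is shown in Appendix A that, for fixed $k$ and $s$,

$$\sup_{P\in\mathcal P(k)}\mathrm{KL}(P^{(k)}_s\,\|\,Q^{n,k}_s)=o(n).\tag{5.2}$$

Let $\hat\beta^{(k)}$ be the estimator of Section 3 with this model and the constants that theorem 1 supplies for $A=k$ and $s=\eta=1/k$. By theorem 1 and equations (5.1) and (5.2), there are $n_1<n_2<\cdots$ such that

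$$R(\hat\beta^{(k)},P)\le V(P^{(k)}_{3/k})+1/k\qquad(n\ge n_k,\ P\in\mathcal P(k)).\tag{5.3}$$

Set $\hat\beta=\hat\beta^{(k)}$ for $n_k\le n<n_{k+1}$, and use the treatment means for $n<n_1$. This construction depends only on $r$ and the sequence of layouts.

The first result needs no model for the field.

**Theorem 2.** Under assumptions (a) and (b), for every $A\ge1$, $k\ge1$ and $s>0$,

$$\limsup_n\ \sup_{P\in\mathcal P(A)}\Big\{R(\hat\beta,P)-\inf_{\tilde\beta\ k\text{-invariant}}R(\tilde\beta,P_s)\Big\}\le0.$$

*Remark.* If $P$ is a point mass at $u$, the risk of $\hat\beta$ is a pure randomization risk, and the competitor may be designed with knowledge of $u$. Here $s$ cannot be zero. If all differences $u_i-u_{i'}$ $(i\ne i')$ are distinct, an invariant rule designed for $u$ can recover the field exactly from $Dy$. However, by inequality (2.2), the risk of $\hat\beta$ averaged over independent uniform $u_i$ is bounded away from zero.

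**Theorem 3.** Under assumptions (a)–(c), for every $s>0$,

$$\limsup_n\{R(\hat\beta,P)-V(P_s)\}\le0.$$

The oracle in theorem 3 is not restricted to be linear, local or invariant. Together with inequality (2.2), the theorem places the risk of $\hat\beta$ between $V(P)$ and $V(P_s)+o(1)$. The next result closes this gap in three settings.

**Theorem 4.** Suppose that assumptions (a)–(c) hold.

(i) If the errors are independent, then $R(\hat\beta,P)-V(P)\to0$.

(ii) The same is true if, for every $n$, the error vector has a density $e^{-U}$ with $U$ twice continuously differentiable and $c_1\mathbf I\le\nabla^2U\le c_2\mathbf I$, for constants $0<c_1\le c_2$ not depending on $n$.

(iii) With no further condition, for every $B<\infty$,

$$\int_0^B|R(\hat\beta,P_v)-V(P_v)|\,dv\to0.$$

In part (iii) the errors consist of an arbitrary stationary field plus a Gaussian nugget of unknown variance $v$, and the estimator and the oracle see the same data. We do not know whether $s$ can be set to zero in theorem 3 for every stationary field. The proofs neither evaluate $V(P)$ nor require it to converge.

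Three replicates cannot be reduced to two.

**Theorem 5.** Let $r=2$ and $f=0$. Let $P^+$ and $P^-$ be the laws of independent errors distributed as $e-1$ and $1-e$ respectively, where $e$ is standard exponential. For every $p\ge2$ we have $V(P^+)=V(P^-)=\frac12$, whereas every estimator satisfies

$$\max\{R(\tilde\beta,P^+),R(\tilde\beta,P^-)\}\ge1.$$

Hence no estimator satisfies the conclusion of theorem 3 for both laws.

## 6. EXAMPLES

*Example 1.* Let the errors be independent centred standard exponentials, with $r\ge3$ and any continuous trend. The smallest of $r$ such errors has variance $r^{-2}$ and is independent of their contrasts. Thus $V(P)=2/r^2$, and theorem 4 gives $R(\hat\beta,P)\to2/r^2$. By the Gauss–Markov theorem, every estimator linear in $y$ has maximum risk at least $2/r$. The gain over both smoothing estimators of Section 2, with any fixed smoother matrix, is therefore asymptotically at least a factor of $r$.

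*Example 2.* Let the errors be Gaussian, with an unknown spectral density bounded above and away from zero. Part (ii) of theorem 4 applies. Asymptotically, $\hat\beta$ does as well as generalized least squares using the true covariance after subtraction of the true trend. The estimator is the same as in example 1.

*Example 3.* Let $u$ be any uniformly bounded deterministic array. Apply a given smoother, linear or not, separately within each tile of order $k$, and form the partial residual estimator of Speckman (1988), taking the solution of least norm. The result is $k$-invariant. By theorem 2, $\hat\beta$ asymptotically does at least as well on $u$ as the best such method does on $u+s^{1/2}Z$, for any fixed $k$ and $s>0$. This remains true when the smoother and its bandwidth are chosen with knowledge of $u$.

## APPENDIX A: PROOFS OF THEOREMS

Two elementary bounds are used repeatedly. By joint convexity of relative entropy, for any coupling of $u\sim P$ and $u'\sim Q$,

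$$\mathrm{KL}(P_s\|Q_s)\le E\|u-u'\|^2/(2s).\tag{A.1}$$

If $Q$ is an equal mixture of $N$ laws, one of which is $Q'$, then

$$\mathrm{KL}(P_s\|Q_s)\le\mathrm{KL}(P_s\|Q'_s)+\log N.\tag{A.2}$$

The first lemma passes from contrasts within treatments to contrasts between them.

**Lemma 1.** Fix $r\ge3$, $2<q\le3$, $B<\infty$, $0<s_0\le s_1$ and $\eta>0$. There are $M$ and $\tau$ with the following property.

Consider a sequence of random triples $(S,\mu,\nu)$. Here $S$ is a set of $rm$ plots, $m\ge2$, $m\to\infty$ in probability, and $\mu,\nu$ are laws on $\mathbb R^S$. Given the triple, let $G_1,\dots,G_m$ be formed from a uniformly random ordering of $S$. Let $v\in[s_0,s_1]$ be non-random, possibly varying along the sequence. Suppose that

(i) $E\int|S|^{-1}\sum_{i\in S}|u_i|^q\,d\mu(u)\le B$;

(ii) for each fixed $\ell$, the total variation distance between the laws of $(D_1z,\dots,D_\ell z)$ under $\mu_v$ and $\nu_v$ tends to zero in probability.

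Put

$$T=\big[E_{\nu_v}\{\tau^{-1}\sin(\tau\theta)\mid D_1z,D_2z\}\big]_M,\qquad T^*=E_{\mu_v}(\theta\mid D_1z,D_2z).$$

Then $\limsup E\int(T-T^*)^2\,d\mu_v\le\eta$.

*Proof.* Below, $C$ denotes constants depending only on $r,q,B,s_0,s_1$.

*Step 1: pairs of draws.* Let $i_1,i_2,\dots$ be the ordering of $S$. For $\omega\in\mathbb R^N$ put

$$a(\omega)=\int\exp\Big(\mathrm i\sum_{h=1}^N\omega_hu_{i_h}\Big)d\mu(u),$$

and define $b(\omega)$ in the same way from $\nu$. Set both to zero if $|S|<N$. For a law $H$ on $\mathbb R$ with characteristic function $\hat H$, put

$$\Phi_\omega(H)=\prod_{h=1}^N\hat H(\omega_h).$$

Given the triple, draw $u\sim\mu$ and $u'\sim\nu$ independently, and let $H^{\mu\nu}$ be the empirical law of $(u_i-u_i')_{i\in S}$. Define $H^{\mu\mu}$ and $H^{\nu\nu}$ similarly. Sampling $N$ plots with and without replacement differ in total variation by at most $N^2/|S|$. Hence

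$$E\{a(\omega)\overline{b(\omega)}\}=E\Phi_\omega(H^{\mu\nu})+o(1),\tag{A.3}$$

and the same relation links $E|a|^2$ to $H^{\mu\mu}$ and $E|b|^2$ to $H^{\nu\nu}$.

Call a bounded functional $F$ *matched* if $EF(H^{\mu\nu})$ and $EF(H^{\nu\nu})$ both differ from $EF(H^{\mu\mu})$ by $o(1)$. Suppose that $\omega$ is a concatenation of $r$-tuples, each summing to zero. Then $a(\omega)e^{-v\|\omega\|^2/2}$ is a value of the characteristic function of the contrasts in condition (ii) under $\mu_v$, and similarly for $b$. Thus $E|a-b|\to0$, and $\Phi_\omega$ is matched by equation (A.3).

The linear combinations of these $\Phi_\omega$ form an algebra $\mathcal A$ containing the constants. Every element of its uniform closure is matched. Since $r\ge3$ and $\hat H(0)=1$, the algebra contains $\Phi_\omega$ for all pairs and triples $\omega$ summing to zero. In particular it contains $|\hat H(\lambda)|^2$ for each $\lambda$.

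*Step 2: the identity.* Let $\mathcal W\subset\mathbb R^{2r}$ consist of the vectors whose first $r$ and last $r$ entries each sum to zero. Let $e=r^{-1}(1,\dots,1,-1,\dots,-1)$ be the coefficient vector of $\theta$, which is orthogonal to $\mathcal W$. Fix $\tau>0$ and $w\in\mathcal W$, and put

$$\omega=w+\tau e,\qquad\lambda=\omega_1-\tau,\qquad\lambda'=\omega_{r+1}+\tau,\qquad W(H)=|\hat H(\lambda)\hat H(\lambda')\hat H(\tau)|^2.$$

Comparison of factors gives

$$\Phi_\omega W=\Phi_{(\lambda,\omega_2,\dots,\omega_r)}\ \Phi_{(\lambda',\omega_{r+2},\dots,\omega_{2r})}\ \Phi_{(\omega_1,-\lambda,-\tau)}\ \Phi_{(\omega_{r+1},-\lambda',\tau)}.\tag{A.4}$$

Each tuple on the right sums to zero, so $\Phi_\omega W\in\mathcal A$. Also $W\in\mathcal A$. For a positive integer $J$, write

$$\Phi_\omega=\Phi_\omega W\sum_{h=0}^{J-1}(1-W)^h+\Phi_\omega(1-W)^J.$$

The first term belongs to $\mathcal A$. The modulus of the second is a continuous function of finitely many quantities $|\hat H(\cdot)|^2\in[0,1]$, so it is matched by the Weierstrass theorem. Expanding $|a-b|^2$ and using equation (A.3), we find

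$$E|a(\omega)-b(\omega)|^2\le4E\{|\Phi_\omega|(1-W)^J\}(H^{\mu\mu})+o(1).\tag{A.5}$$

*Step 3: zeros of the characteristic function.* By condition (i), $E\int|x|^q\,dH^{\mu\mu}\le2^qB$. So every subsequence has a further subsequence along which $H^{\mu\mu}$ converges in distribution, for the weak topology, to a random law $H$. By lower semicontinuity, $m_q=\int|x|^q\,dH$ satisfies $Em_q\le2^qB$.

The functional in inequality (A.5) is bounded and weakly continuous. Take limits along the subsequence and then let $J\to\infty$. This bounds $\limsup E|a(\omega)-b(\omega)|^2$ by $4E[|\Phi_\omega(H)|1\{W(H)=0\}]$, and hence by

$$4E\Big[|\hat H(\lambda+\tau)|\,1\{\hat H(\lambda)=0\}+|\hat H(\lambda'-\tau)|\,1\{\hat H(\lambda')=0\}+1\{\hat H(\tau)=0\}\Big].\tag{A.6}$$

Almost surely $\hat H$ is twice continuously differentiable. Its first derivative vanishes on the set of its non-isolated zeros, and its second derivative vanishes at the non-isolated points of that set. Thus both derivatives vanish at all but countably many zeros. At such a zero $\lambda$, Taylor's formula gives

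$$|\hat H(\lambda\pm\tau)|\le\int\min(|\tau x|^2,|\tau x|^3)\,dH(x)\le\tau^qm_q.$$

Moreover, if $\hat H(\tau)=0$ then $1=\int(1-\cos\tau x)\,dH\le(\tau^qm_q)^{2/q}$. So the last indicator in expression (A.6) is also at most $\tau^qm_q$.

Both $\lambda$ and $\lambda'$ are non-constant affine functions of $w$. For each $H$, the exceptional values of $w$ therefore form a null set. Fubini's theorem and the reverse Fatou lemma give

$$\limsup\int_{\mathcal W}E|a(w+\tau e)-b(w+\tau e)|^2\,e^{-s_0\|w\|^2}dw\le C\tau^q.\tag{A.7}$$

The constant does not depend on the subsequence, so the bound holds along the whole sequence.

*Step 4: conditional means.* Let $g_\mu$ be the density of $x=(D_1z,D_2z)\in\mathbb R^{2r-2}$ under $\mu_v$, and put

$$\psi_\mu(x)=E_{\mu_v}\{\tau^{-1}\sin(\tau\theta)\mid x\}.$$

Define $g_\nu$ and $\psi_\nu$ likewise, so that $T=[\psi_\nu]_M$. Identify $\mathbb R^{2r-2}$ isometrically with $\mathcal W$. The Fourier transform of $g_\mu\psi_\mu$ is

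$$\frac{a(w+\tau e)-a(w-\tau e)}{2\mathrm i\tau}\,\exp\{-v(\|w\|^2+\tau^2\|e\|^2)/2\}.$$

Since $a(-\omega)=\overline{a(\omega)}$, and similarly for $b$, Plancherel's theorem and inequality (A.7) yield

$$\limsup E\int(g_\mu\psi_\mu-g_\nu\psi_\nu)^2\le C\tau^{q-2}.$$

Now $|\psi_\nu|\le1/\tau$, and $E\int|g_\mu-g_\nu|\to0$ by condition (ii). By the Cauchy–Schwarz inequality, for each $\rho>0$,

$$\limsup E\int_{\|x\|\le\rho}g_\mu|\psi_\mu-\psi_\nu|\le C\rho^{r-1}\tau^{(q-2)/2}.\tag{A.8}$$

Condition (i) gives $E\int(|\theta|^q+\|x\|^2)\,d\mu_v\le C$. Write

$$T^*-T=(T^*-[T^*]_M)+([T^*]_M-[\psi_\mu]_M)+([\psi_\mu]_M-[\psi_\nu]_M).$$

The first term has mean square at most $CM^{2-q}$. The second has mean square at most $C\tau^{q-2}$, because $\{\theta-\tau^{-1}\sin(\tau\theta)\}^2\le4\tau^{q-2}|\theta|^q$. The third is bounded by $2M$, and inequality (A.8) controls it on $\|x\|\le\rho$. Thus

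$$\limsup E\int(T-T^*)^2d\mu_v\le C\{M^{2-q}+\tau^{q-2}+M^2\rho^{-2}+M\rho^{r-1}\tau^{(q-2)/2}\}.$$

Choose $M$, then $\rho$, then $\tau$ to make this at most $\eta$. ∎

The second lemma shows that losing a small fraction of the treatments costs the oracle no more than a little extra noise does.

**Lemma 2.** Suppose that assumption (a) holds, and fix $A$ and $s>0$. Along any sequence with $P\in\mathcal P(A)$ and $2\le m=o(p)$,

$$\limsup\{V(P_s;m)-V(P_{3s})\}\le0.$$

*Proof.* Let $q=2+1/A$.

*Step 1: a fixed number of lost treatments.* We show that, for fixed $\ell\ge3$,

$$V(P_{2s};\ell)\le V(P_{3s})+o(1).\tag{A.9}$$

Let $z\sim P_{2s}$ and $z'=z+s^{1/2}Z$. Put $F(G,Dz')=[E\{\theta(z')\mid G,Dz'\}]_M$. Then

$$E\{\theta(z')-F(G,Dz')\}^2\le V(P_{3s})+CM^{2-q}.$$

Take $\ell-2$ disjoint classes of $N=\lfloor(p-2)/(\ell-2)\rfloor$ labels from $\{3,\dots,p\}$. Form a set $J$ by choosing one label at random from each class. Let $Y$ be $Dz'$ with $D_jz'$ replaced by $s^{1/2}D_jZ$ for $j\in J$.

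Condition on $G$, on $z$ and on the entries of $Z$ in $G_1\cup G_2$, but not on $J$. The density of the law of $Y$ with respect to that of $Dz'$ is then the product, over classes, of the class averages of $L_j$. Here $L_j$ is the likelihood ratio of $N(0,s\mathbf I)$ to $N(D_jz,s\mathbf I)$, evaluated at $D_jz'$. The $L_j$ are conditionally independent, with mean 1 and second moment $\exp(\|D_jz\|^2/s)$. Separating the labels with $\|D_jz\|>\rho$, we obtain for each class

$$E\Big|N^{-1}\sum_jL_j-1\Big|\le N^{-1/2}e^{\rho^2/(2s)}+C\rho^{-2}.$$

Since $\rho$ is arbitrary, the laws of $(G,\theta(z'),Y)$ and $(G,\theta(z'),Dz')$ differ by $o(1)$ in total variation. The squared errors are uniformly integrable, so

$$E\{\theta(z')-F(G,Y)\}^2\le V(P_{3s})+CM^{2-q}+o(1).$$

Given $(J,Z)$, the quantity $F(G,Y)-s^{1/2}\theta(Z)$ predicts $\theta(z)$ from $G$ and $(D_jz)_{j\notin J}$ alone. The left-hand side is therefore at least $V(P_{2s};\ell)$. Letting $M\to\infty$ proves inequality (A.9).

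*Step 2: the lost treatments have little effect on predicted contrasts.* Let the lost labels form the set $J$ of the last $m-2$. Put

$$X=\big(D_j(u+s^{1/2}Z)\big)_{j\in J},\qquad Y(v)=\big(D_j(u+v^{1/2}Z)\big)_{j\notin J}.$$

All densities and mutual informations $I$ below are conditional on $G$. Let $\sigma_v$ and $\sigma'_v$ be the gradients of the log-density of $Y(v)$, evaluated at $Y(v)$, with and without conditioning on $X$ respectively. Then $\sigma'_v=E\{\sigma_v\mid G,Y(v)\}$.

De Bruijn's identity states that, when Gaussian noise of variance $v$ is added to a square-integrable vector, the derivative of the differential entropy in $v$ is half the trace of the Fisher information (Stam, 1959; see also Verdú, 2010). Applying it with and without $X$ gives

$$\tfrac12\int_s^{2s}E\|\sigma_v-\sigma_v'\|^2dv=I\{Y(s);X\}-I\{Y(2s);X\}\le I(u;X)\le\frac{rmA^2}{2s}.$$

The first inequality holds because $X$ and $Y(s)$ are independent given $(G,u)$. The second follows from $I(u;X)\le\sum_{j\in J}E\|D_ju\|^2/(2s)$.

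We may therefore choose a non-random $v=v_n\in[s,2s]$ with $E\|\sigma_v-\sigma'_v\|^2=o(p)$. By symmetry, each label outside $J$ contributes $o(1)$ to this expectation.

Fix $\ell$ and let $S=G_1\cup\dots\cup G_\ell$. Let $\nu$ be the conditional law of $(u_i)_{i\in S}$ given $(G_j)_{j>\ell}$ and $(Y_j(v))_{j>\ell,\,j\notin J}$. Let $\mu$ be the conditional law when $X$ is given as well. Conditionally on $(S,\mu,\nu)$, the ordering of $S$ is uniform. Let $g$ and $g'$ be the densities of $(D_1z,\dots,D_\ell z)$ under $\mu_v$ and $\nu_v$. Their logarithmic gradients are the first $\ell$ blocks of $\sigma_v$ and $\sigma_v'$, so

$$E\int g\,\|\nabla\log g-\nabla\log g'\|^2\to0.\tag{A.10}$$

It follows that $E\int|g-g'|\to0$. To see this, consider first deterministic pairs of Gaussian mixtures with variance $v_n\in[s,2s]$, whose mixing laws have bounded second moments and for which the integral in expression (A.10) tends to zero. Along a subsequence, $v_n$ and both mixing laws converge. The densities and their gradients then converge pointwise, and the limiting densities are positive. By Fatou's lemma the two limits have the same logarithmic gradient, so they are equal. Scheffé's lemma gives convergence in $L_1$. In the random case the second moments of both mixing laws have bounded expectation, and Markov's inequality reduces the claim to the deterministic one.

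*Step 3: conclusion.* Let $\ell=\ell_n\to\infty$ so slowly that both $E\int|g-g'|\to0$ and inequality (A.9) remain true. For any $\eta>0$, lemma 1 applies to $(S,\mu,\nu)$. Its predictor $T$ does not use the lost treatments. Hence, with $\theta=\theta(u+v^{1/2}Z)$,

$$V(P_s;m)\le V(P_v;m)\le E(\theta-T)^2\le E(\theta-T^*)^2+\eta+o(1).$$

The conditional mean $T^*$ uses every treatment except $3,\dots,\ell_n$, and sees those in $J$ with noise variance $s\le v$. Therefore

$$E(\theta-T^*)^2\le V(P_v;\ell_n)\le V(P_{2s};\ell_n)\le V(P_{3s})+o(1).$$

As $\eta$ is arbitrary, the lemma follows. ∎

*Proof of theorem 1.* Lemma 2 holds along arbitrary sequences. So there is a $\delta\in(0,1)$ such that

$$V(P_s;\lceil\delta p\rceil)\le V(P_{3s})+\eta/3$$

for all large $n$ and all $P\in\mathcal P(A)$. Take $M$ and $\tau$ from lemma 1, with $q=2+1/A$, $B=A^q$, $s_0=s_1=s$ and tolerance $\eta/3$. If no suitable $\gamma$ and $n_0$ existed, the conclusion would fail along a sequence with $n\to\infty$ and $\mathrm{KL}(P_s\|Q_s)=o(n)$. Consider such a sequence.

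By symmetry, the treatments withheld in computing $T_{12}$ may be taken to be $3,\dots,m$. Let $z=u+s^{1/2}Z$ and $S=G_1\cup\dots\cup G_m$. Let $\mu$ and $\nu$ be the posterior laws of $(u_i)_{i\in S}$ given $(G_j,D_jz)_{j>m}$, under the priors $P$ and $Q$ respectively. Then $m\to\infty$ in probability, and the ordering of $S$ is conditionally uniform. Condition (i) of lemma 1 holds because $S$ is a random sample of plots, independent of $u$.

Consider the conditional laws of $D_jz$ given $G$ and $(D_hz)_{h>j}$, under $P_s$ and under $Q_s$. Let $\kappa_j$ be their expected relative entropy under $P_s$. By the chain rule and the data-processing inequality,

$$\sum_j\kappa_j\le\mathrm{KL}(P_s\|Q_s)=o(n).$$

Given $m\ge\ell$, the expected relative entropy between the laws of $(D_{m-\ell+1}z,\dots,D_mz)$ under $\mu_s$ and $\nu_s$ is $\kappa_{m-\ell+1}+\dots+\kappa_m$. By symmetry the same is true of $(D_1z,\dots,D_\ell z)$. The average over $m$, omitting $m<\ell$, is at most

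$$\ell\,\mathrm{KL}(P_s\|Q_s)/(\lceil\delta p\rceil-1)\to0.$$

Pinsker's inequality gives condition (ii).

The predictor $T$ of lemma 1 is now $T_{12}$, and $E\{\theta(z)-T^*\}^2=EV(P_s;m)\le V(P_s;\lceil\delta p\rceil)$. By inequality (3.2),

$$R(\hat\beta_Q,P)\le E\{\theta(z)-T^*\}^2+E(T-T^*)^2\le V(P_{3s})+2\eta/3+o(1).$$

This is a contradiction. ∎

*Proof of corollary 1.* Apply theorem 1 with $s=\eta=1/k$, and take $\zeta=\gamma s$. Let $Q$ be the equal mixture of the approximating laws. By inequalities (A.1) and (A.2), $\mathrm{KL}(P_s\|Q_s)\le\gamma n/2+o(n)$ uniformly on $\mathcal F_n$. So $R(\hat\beta_Q,P)\le V(P_{3/k})+1/k$ on $\mathcal F_n$ for all large $n$. Let $k$ increase sufficiently slowly with $n$. ∎

*Proof of equation (5.2).* Given $u$, let $u'$ be the nearest vector in the support of $Q^{n,k}$. On the tiles,

$$(u_i-u_i')^2\le L^{-2}+u_i^2\,1\{|u_i|>L\}.$$

There are $o(n)$ other plots. The moment bound and Hölder's inequality thus give $E\|u-u'\|^2=o(n)$, uniformly on $\mathcal P(k)$.

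An orbit is determined by the number of tiles showing each pattern. The number $N$ of orbits therefore satisfies

$$\log N\le(2L^2+1)^{2^{kd}}\log(n+1)=o(n).$$

Couple the uniform laws on the orbits of $u$ and $u'$ by applying the same element of $\Gamma_k$ to both. Convexity in the first argument, with inequalities (A.2) and (A.1), bounds the relative entropy in equation (5.2) by $E\|u-u'\|^2/(2s)+\log N$. ∎

*Proof of theorem 2.* Let $k'$ be the stage used at sample size $n$, so that $k'\to\infty$. Suppose that $k'\ge\max(A,k,3/s)$. For $P\in\mathcal P(A)$ and any $k$-invariant $\tilde\beta$, relations (5.3), (2.2) and (5.1) give

$$R(\hat\beta,P)-1/k'\le V(P^{(k')}_s)\le R(\tilde\beta,P_s^{(k')})=R(\tilde\beta,P_s).\qquad∎$$

For theorem 3 we need an invariant model which is close to the true law.

**Lemma 3.** Under assumptions (b) and (c), for all $v>0$ and $\gamma>0$ there are $k$ and $\Gamma_k$-invariant laws $Q$ such that $\mathrm{KL}(P_v\|Q_v)\le\gamma n$ for all large $n$.

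*Proof.* Put $\xi=\varepsilon+v^{1/2}Z$, a stationary field on $\mathbb Z^d$, and write $h$ for differential entropy. Let $h_\infty$ be the infimum of $h(\xi_0\mid\xi_F)$ over finite sets $F$ preceding the origin in lexicographic order. It is finite, since it lies between $\frac12\log(2\pi ev)$ and $h(\xi_0)$.

By the chain rule, the entropy of $\xi$ on any $n$ plots is at least $nh_\infty$. Let $h_k$ be its entropy on a tile of order $k$. For fixed $F$, the fraction of plots $i$ in a tile for which $i+F$ leaves the tile tends to zero as $k\to\infty$. The chain rule therefore also gives $2^{-kd}h_k\to h_\infty$.

Let $\mathcal C$ be a finite $\zeta$-net of the range of $f$. Under $Q$, let the tiles be independent, each carrying a copy of the errors on one tile plus an independent constant drawn uniformly from $\mathcal C$. Set the other plots to zero. This law is $\Gamma_k$-invariant.

For each tile $\Lambda$ choose $c_\Lambda\in\mathcal C$ so that $\max_{i\in\Lambda}|f(t_i)-c_\Lambda|\le\zeta+o(1)$. This is possible, uniformly over tiles, by uniform continuity. By inequalities (A.2) and (A.1), the cross-entropy of $P_v$ relative to $Q_v$ on $\Lambda$ is at most

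$$h_k+\log|\mathcal C|+2^{kd}\{\zeta+o(1)\}^2/(2v).$$

Each of the $o(n)$ remaining plots has bounded cross-entropy. The law $Q_v$ is a product over tiles and remaining plots, and the entropy of $P_v$ is at least $nh_\infty$. Hence

$$\limsup n^{-1}\mathrm{KL}(P_v\|Q_v)\le2^{-kd}(h_k+\log|\mathcal C|)-h_\infty+\zeta^2/(2v).$$

Choose $\zeta$ small and then $k$ large. ∎

*Proof of theorem 3.* Fix $\eta>0$ and put $v=s/4$. Both $P$ and $P_v$ belong to some fixed $\mathcal P(A)$. Take the constants of theorem 1 for $(A,v,\eta)$. By lemma 3 there are $k$ and $\Gamma_k$-invariant laws $Q$ with $\mathrm{KL}(P_{2v}\|Q_{2v})\le\gamma n$ for large $n$.

Let $\tilde\beta$ be the estimator of Section 3 with working model $Q_v$, added noise variance $v$ and these constants. It is $k$-invariant. Theorem 1, applied to $P_v$ and $Q_v$, gives $R(\tilde\beta,P_v)\le V(P_{4v})+\eta$ for large $n$. By theorem 2,

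$$R(\hat\beta,P)\le R(\tilde\beta,P_v)+o(1)\le V(P_s)+\eta+o(1).\qquad∎$$

*Proof of theorem 4.* By theorem 3 and inequality (2.2), parts (i) and (ii) follow if $V(P_s)-V(P)\to0$ as $s\to0$, uniformly in $n$.

(i) Here $V(P_s)=2E\operatorname{var}(\bar\xi_1\mid D_1\xi)$ with $\xi=\varepsilon+s^{1/2}Z$, and this does not depend on $n$. Approximate $E(\bar\varepsilon_1\mid D_1\varepsilon)$ in mean square by a bounded continuous function of $D_1\varepsilon$. Applying that function to $D_1\xi$ shows that $\limsup_{s\to0}V(P_s)\le V(P)$.

(ii) Put $z=u+s^{1/2}Z$ and

$$\Delta=E(z\mid G,Dz,Z)-E(z\mid G,Dz).$$

Knowledge of $Z$ reduces the oracle's risk from $V(P_s)$ to $V(P)$. By symmetry in the labels,

$$V(P_s)-V(P)=E\{\theta(\Delta)^2\}\le4E\|\Delta\|^2/n.$$

We use two standard facts about a density $e^{-U}$ with $\nabla^2U\ge\mathbf I/a$ (Saumard and Wellner, 2014; Ledoux, 2001). Its convolution with $N(0,s\mathbf I)$ has the same property with $a+s$ in place of $a$. Also, its centred moment-generating function at $\lambda$ is at most $\exp(a\|\lambda\|^2/2)$.

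The curvature bound is preserved on restriction to an affine subspace. So the law of $z$ given $(G,Dz)$ satisfies the second fact with $a=c_1^{-1}+s$. By the variational formula for relative entropy, $\|\Delta\|^2$ is at most $2a$ times the relative entropy between the laws of $z$ given $(G,Dz,Z)$ and given $(G,Dz)$. The expectation of that relative entropy is

$$I(z;Z\mid G,Dz)\le I(z;Z)\le E\{U(\varepsilon+s^{1/2}Z)-U(\varepsilon)\}\le c_2sn/2.$$

The middle inequality compares the law of $z$ given $Z$ with $P$. Thus $V(P_s)-V(P)\le4c_2s(c_1^{-1}+s)$.

(iii) Fix $s\in(0,1)$. For each $v$, the errors $\varepsilon+v^{1/2}Z$ satisfy assumption (c). So the positive part of $R(\hat\beta,P_v)-V(P_{v+s})$ tends to zero by theorem 3. For large $n$ it is bounded uniformly in $v\le B$, by theorem 2 with the treatment means as competitor. Its integral therefore tends to zero. By monotonicity,

$$\int_0^B\{V(P_{v+s})-V(P_v)\}\,dv\le sV(P_{B+1})\le Cs,$$

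where $C$ depends on neither $n$ nor $s$. Since $R(\hat\beta,P_v)\ge V(P_v)$, letting $s\to0$ completes the proof. ∎

*Proof of theorem 5.* The mean of two independent standard exponentials equals their minimum plus half their absolute difference. The minimum has variance $\frac14$ and is independent of the difference. Hence $V(P^\pm)=\frac12$.

Let $\bar P=(P^++P^-)/2$. The contrasts $Du$ have the same law under $P^+$ and $P^-$, so each sign has posterior probability $\frac12$. If $d_j$ is the difference between the two errors on $G_j$, then

$$E_{P^\pm}(\theta\mid G,Du)=\pm(|d_1|-|d_2|)/2.$$

Thus $E_{\bar P}(\theta\mid G,Du)=0$ and $V(\bar P)=E\theta^2=1$. By inequality (2.2),

$$\max_\pm R(\tilde\beta,P^\pm)\ge R(\tilde\beta,\bar P)\ge1.$$

Finally, $V(P_s^\pm)$ does not depend on $n$ and tends to $\frac12$ as $s\to0$, by the argument for part (i) of theorem 4. ∎
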